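\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\sphere}{\mathbb{S}^2}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\dmu}{\,\mathrm{d}\mu_{\sphere}}

\title{A Counting Proof of the Integral Formula for\\ Vector Signal Tensor Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the integral formula of Heyraud, Weller-Davies and Tilly, according to which the Poisson bracket on the sphere reproduces every antisymmetric Clebsch-Gordan coupling up to a non-zero constant. Proportionality follows from Schur's lemma, so the difficulty is to show that the constant is not zero. Earlier proofs evaluate it or control it by a recurrence. We count dimensions instead. Inputs of degrees $l_1,l_2$ have $n=\min(l_1,l_2)$ antisymmetric couplings, and $n$ of their brackets are zonal functions with distinct orders of vanishing at the north pole. Hence no coupling can be missing. The proof evaluates no integral and uses no value or symmetry of a Clebsch-Gordan coefficient. The same count covers the Gaunt Tensor Product, and evaluating the same brackets at the pole gives the value of the constant.
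\end{abstract}

\section{Introduction}

The Clebsch-Gordan Tensor Product (CGTP) is the basic bilinear operation of $\mathrm{SO}(3)$-equivariant neural networks. It couples features of degrees $l_1$ and $l_2$ into one feature of each degree between $|l_1-l_2|$ and $l_1+l_2$. These couplings are alternately symmetric and antisymmetric.

To lower its cost, Luo et al.~\cite{luo} introduced the Gaunt Tensor Product (GTP), which multiplies signals on the sphere. The GTP reaches only the symmetric couplings~\cite{xie25}, and Xie et al.~\cite{xie26} recovered the others with a family of Vector Signal Tensor Products (VSTP). Heyraud, Weller-Davies and Tilly~\cite{hwt} then showed that one operation is enough. Their main theorem says that the Poisson bracket of two signals gives a non-zero multiple of each antisymmetric coupling. Their proof expands a cross product of vector spherical harmonics in Wigner $9j$ symbols, and uses tabulated values to show that two terms cannot cancel.

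In this paper we prove that theorem, restated as Theorem~\ref{thm:odd}, by treating all output degrees at once. The only computation is the product rule, in Equation~\eqref{eq:key}. The complete proof is in Appendix~\ref{app:proof}. We also recover the combined formula of~\cite{hwt} for both kinds of coupling (Theorem~\ref{thm:all}) and the value of the constant (Equation~\eqref{eq:value}). These statements are all known, and our contribution is the proof.

\section{Background}

We write $Y_{lm}$, $-l\le m\le l$, for the orthonormal real spherical harmonics of degree $l$. Their complex span is $\Hc_l$, and $\Pi_l$ is the orthogonal projection of $L^2(\sphere)$ onto $\Hc_l$. Points of the sphere are denoted by $\hat r$, the area measure by $\mu_{\sphere}$, and the surface gradient by $\nabla$. Dot and cross products are extended complex-bilinearly.

\subsection{Clebsch-Gordan Tensor Products}

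Call a triplet $(l_1,l_2,l_3)$ \emph{admissible} if $|l_1-l_2|\le l_3\le l_1+l_2$. Call it \emph{even} or \emph{odd} according to the parity of $l_1+l_2-l_3$. The odd admissible triplets are the antisymmetric couplings. We need one fact from representation theory, which is the Clebsch-Gordan decomposition combined with Schur's lemma.

\begin{quote}
\textbf{(CG)} The $\mathrm{SO}(3)$-equivariant bilinear maps $\Hc_{l_1}\times\Hc_{l_2}\to\Hc_{l_3}$ form a space of dimension one if the triplet is admissible, and of dimension zero otherwise.
\end{quote}

The real Clebsch-Gordan coefficients are the entries of a normalized real generator $\Cc^{l_3}$ of this space:
\begin{equation}
\Cc^{l_3}(Y_{l_1m_1},Y_{l_2m_2})=\sum_{m_3}C^{l_3m_3}_{l_1m_1,l_2m_2}Y_{l_3m_3}.
\end{equation}
They are zero for inadmissible triplets. Our two theorems do not depend on the normalization. A feature $h^l\in\mathbb{R}^{2l+1}$ has the signal $F_{h^l}=\sum_m h^{lm}Y_{lm}$, and the CGTP $(h^{l_1}\otimes h^{l_2})^{l_3m_3}$ is the coefficient of $Y_{l_3m_3}$ in $\Cc^{l_3}(F_{h^{l_1}},F_{h^{l_2}})$.

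\subsection{Gaunt and Vector Signal Tensor Products}

The GTP of two signals $f\in\Hc_{l_1}$ and $g\in\Hc_{l_2}$ is $\Pi_{l_3}(fg)$. The VSTP, in the form given in~\cite{hwt}, is $\Pi_{l_3}\{f,g\}$, where
\begin{equation}\label{eq:bracket}
\{f,g\}:=(\nabla f\times\nabla g)\cdot\hat r
=\frac{\partial_\theta f\,\partial_\phi g-\partial_\phi f\,\partial_\theta g}{\sin\theta}
=\partial_\phi f\,\partial_z g-\partial_z f\,\partial_\phi g
\end{equation}
is the Poisson bracket. Here $(\theta,\phi)$ are spherical coordinates and $z=\cos\theta$.

\subsection{Other related works}

Integrals of a bracket of two harmonics against a third go back to Elsasser~\cite{elsasser}. They have been evaluated many times, for example by James~\cite{james}, Dowker~\cite{dowker90}, and Freidel and Krasnov~\cite{fk}. A history is given in~\cite{dowker23}.

Two recent works are closest to ours. Bochkarev et al.~\cite{bochkarev} obtain proportionality to the CGTP from Schur's lemma. They then compute the constant from the triple integral of spin-weighted harmonics, which leads to Wigner $3j$ symbols. On this route, the non-vanishing of the constant becomes that of a $3j$ symbol. Zhang~\cite[Appendix~A]{zhang}, in work on minimal immersions, proves that the product and the bracket together determine every tensor in $\Hc_{l_1}\otimes\Hc_{l_2}$. This contains Theorem~\ref{thm:odd}, and it is the most elementary earlier proof we know. It expands a product and a bracket in eigenpolynomials of a Gegenbauer differential operator, and shows by induction that the coefficients are non-zero.

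We share with these works the standard reduction by equivariance, which is Step~1 of our proof. The count in Steps~2 and~3 replaces both the Wigner symbols and the induction, and we are not aware of an earlier use of it for this theorem. Sorting harmonics by their order of vanishing at a point is an old idea. It is related to the osculating-space arguments that do Carmo and Wallach~\cite{dcw} applied to symmetric products of harmonics.

\section{Integral Formula for Anti-Symmetric Tensor Products}

We begin with the main theorem of~\cite{hwt}.

\begin{theorem}\label{thm:odd}
For every odd triplet $(l_1,l_2,l_3)$ there is a real number $\tilde V^{l_3}_{l_1,l_2}\neq0$ such that, for all $m_1,m_2,m_3$,
\begin{equation}\label{eq:main}
\int_{\sphere}\big((\nabla Y_{l_1m_1}\times\nabla Y_{l_2m_2})\cdot\hat r\big)\,Y_{l_3m_3}\dmu
=\tilde V^{l_3}_{l_1,l_2}\,C^{l_3m_3}_{l_1m_1,l_2m_2}.
\end{equation}
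\end{theorem}
\begin{proof}\renewcommand\qedsymbol{}
The proof is given in Appendix~\ref{app:proof}.
\end{proof}

The case $l_1=l_2=2$ shows the idea. The antisymmetric outputs have degrees $1$ and $3$. In Cartesian coordinates,
\[
\{z(x+iy),\,z(x-iy)\}=2iz(1-2z^2),\qquad
\{(x+iy)^2,\,(x-iy)^2\}=-8iz(1-z^2).
\]
Both brackets are zonal, meaning that they depend on $z$ alone. They are linearly independent, since only the second vanishes at $z=1$. Each degree has just one zonal harmonic up to scale, so both output degrees must occur.

The same count applies to the GTP. This gives the second theorem of~\cite{hwt} without appeal to the values of the Gaunt coefficients.

\begin{theorem}\label{thm:all}
For every triplet there is $\Gamma^{l_3}_{l_1,l_2}\ne0$ such that, for all features $h^{l_1},h^{l_2}$ with signals $f=F_{h^{l_1}}$ and $g=F_{h^{l_2}}$, and all $m_3$,
\begin{equation}\label{eq:all}
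(h^{l_1}\otimes h^{l_2})^{l_3m_3}
=\Gamma^{l_3}_{l_1,l_2}\int_{\sphere}(f\hat r+\hat r\times\nabla f)\cdot(g\hat r+\nabla g)\,Y_{l_3m_3}\dmu .
\end{equation}
\end{theorem}
\begin{proof}
The vectors $\hat r\times\nabla f$ and $\nabla g$ are orthogonal to $\hat r$, so the dot product equals $fg+\{f,g\}$. For an inadmissible triplet, both sides of~\eqref{eq:all} vanish by (CG). For an admissible one, Appendix~\ref{app:proof} shows that $\Pi_{l_3}(fg)$ and $\Pi_{l_3}\{f,g\}$ are the multiples $\tilde G^{l_3}_{l_1,l_2}$ and $\tilde V^{l_3}_{l_1,l_2}$ of $\Cc^{l_3}(f,g)$. It also shows that the first constant is non-zero exactly in the even case, and the second exactly in the odd case. Take $\Gamma^{l_3}_{l_1,l_2}$ to be the inverse of their sum.
\end{proof}

\section{Normalization}

The proofs of the two theorems do not need the value of the constant, but normalizing a network layer does. For an odd admissible triplet,
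\begin{equation}\label{eq:value}
\tilde V^{l_3}_{l_1,l_2}
=\varepsilon\,\sqrt{\frac{d_{l_1}d_{l_2}}{4\pi(2l_3+1)}}\;\langle l_1,1;\,l_2,-1\,|\,l_3,0\rangle,
\qquad d_l:=l(l+1)(2l+1).
\end{equation}
The last factor is a Clebsch-Gordan coefficient in the complex Condon-Shortley basis. The sign $\varepsilon$ depends on the sign chosen for $\Cc^{l_3}$, and equals $(-1)^{(l_1+l_2-l_3-1)/2}$ in the convention of~\cite{hwt}. Formulas of this type are known~\cite{dowker90,bochkarev}. In Appendix~\ref{app:value} we obtain this one by evaluating the brackets from our proof at the north pole.

\section{Conclusion}

The Poisson bracket reaches every antisymmetric coupling because it produces as many independent zonal functions as there are such couplings. The pointwise product reaches every symmetric coupling for the same reason. The integral formulas of~\cite{hwt} therefore follow from (CG) and the usual expression of spherical harmonics in terms of Legendre polynomials.

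\appendix
\section{Appendix}

\subsection{Spherical Harmonics}

Let $P_l(z)=\frac{1}{2^l\,l!}\frac{\mathrm d^l}{\mathrm dz^l}(z^2-1)^l$ be the Legendre polynomial of degree $l$, and let $P_l^{(m)}$ be its $m$-th derivative. Up to normalization, the usual complex basis of $\Hc_l$ is~\cite[Chapter~5]{vmk}
\begin{equation}
u_{l,\pm m}=(1-z^2)^{m/2}\,P_l^{(m)}(z)\,e^{\pm im\phi},\qquad 0\le m\le l .
\end{equation}
In particular $P_l(z)\in\Hc_l$. Elements of $\Hc_l$ have parity $(-1)^l$ under $\hat r\mapsto-\hat r$. Moreover,
\begin{equation}\label{eq:pole}
P_l^{(m)}(1)>0\qquad(0\le m\le l),
\end{equation}
because, with $t=z-1$, the coefficient of $t^{l+m}$ in $(z^2-1)^l=t^l(t+2)^l$ is positive.

\subsection{Proof of Theorem 1}\label{app:proof}

Fix $l_1,l_2$ and put $n=\min(l_1,l_2)$. The degrees $l$ for which $(l_1,l_2,l)$ is odd and admissible form the set
\[
O=\{\,l_1+l_2+1-2k:\ 1\le k\le n\,\},\qquad |O|=n .
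\]

\paragraph{Step 1: proportionality.}
The bracket and the projections commute with rotations. By (CG), the map $(f,g)\mapsto\Pi_l\{f,g\}$ on $\Hc_{l_1}\times\Hc_{l_2}$ is therefore zero if $(l_1,l_2,l)$ is inadmissible. In that case~\eqref{eq:main} holds with any constant. In the admissible case the map equals $\tilde V^{l}_{l_1,l_2}\Cc^l$ for some scalar $\tilde V^{l}_{l_1,l_2}$. Written in the real basis, this is~\eqref{eq:main}, so the scalar is real.

The map is also zero for even triplets, since $\{f,g\}=(\nabla f\times\nabla g)\cdot\hat r$ has parity $(-1)^{(l_1-1)+(l_2-1)+1}$. Hence a bracket $\{f,g\}$ has components only in the degrees belonging to
\[
S=\{\,l\in O:\ \tilde V^{l}_{l_1,l_2}\neq0\,\}.
\]
We must show that $S=O$.

\paragraph{Step 2: $n$ independent brackets.}
By~\eqref{eq:bracket}, $\{a(z)e^{im\phi},\,b(z)e^{-im\phi}\}=im(ab'+a'b)=im\,(ab)'$. So for $0\le m\le n$,
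\begin{equation}\label{eq:key}
\{u_{l_1,m},\,u_{l_2,-m}\}=im\,q_m'(z),\qquad
q_m(z):=(1-z^2)^m\,P_{l_1}^{(m)}(z)\,P_{l_2}^{(m)}(z).
\end{equation}
This holds away from the poles, and hence everywhere by continuity. By~\eqref{eq:pole}, the polynomial $q_m$ vanishes to order exactly $m$ at $z=1$. Thus $q_1',\dots,q_n'$ vanish there to the distinct orders $0,\dots,n-1$, and are linearly independent.

\paragraph{Step 3: the count.}
For $1\le m\le n$, write $q_m'$ as a linear combination of Legendre polynomials. Since $P_l\in\Hc_l$ and $q'_m$ is a multiple of a bracket, Step~1 shows that only the $P_l$ with $l\in S$ occur. The span of $\{P_l:l\in S\}$ therefore contains $n$ independent polynomials. Hence $|S|\ge n=|O|$, and $S=O$. \qed

\paragraph{The symmetric case.}
For Theorem~\ref{thm:all}, replace the bracket by the product. By (CG), $\Pi_l(fg)$ is zero for inadmissible triplets and equals $\tilde G^l_{l_1,l_2}\Cc^l(f,g)$ for admissible ones. Since $fg$ has parity $(-1)^{l_1+l_2}$, the constant is zero in the odd case. There are $n+1$ even admissible degrees. The $n+1$ products $u_{l_1,m}u_{l_2,-m}=q_m$, $0\le m\le n$, are independent because their orders of vanishing are distinct. As in Step~3, $\tilde G^l_{l_1,l_2}\ne0$ for all these degrees.

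\subsection{Evaluating the Constant}\label{app:value}

This subsection proves~\eqref{eq:value} and is not used for the theorems. Let $Y^l_m$ be the orthonormal Condon-Shortley harmonics, and put $c^l_m=\langle l_1,m;\,l_2,-m\,|\,l,0\rangle$. We use the following standard facts~\cite[Chapters~5 and~8]{vmk}. Each $Y^l_m$ is a multiple of $u_{l,m}$, with
\[
Y^l_0=\sqrt{\tfrac{2l+1}{4\pi}}\;P_l,\qquad
Y^l_{\pm1}=\mp\sqrt{\tfrac{2l+1}{4\pi l(l+1)}}\;u_{l,\pm1},\qquad
P_l(1)=1,\qquad P_l'(1)=\tfrac{l(l+1)}2 .
\]
The matrix $(c^l_m)$, indexed by the admissible $l$ and by $|m|\le n$, is real orthogonal, and $c^l_{-m}=(-1)^{l_1+l_2-l}c^l_m$.

Let $\Cc^l_{\mathrm{CS}}$ be the equivariant map whose entries in this basis are the Condon-Shortley coefficients. By (CG), $\Pi_l\{\cdot,\cdot\}=\Lambda_l\,\Cc^l_{\mathrm{CS}}$ for some scalar $\Lambda_l$. Thus $\{Y^{l_1}_m,Y^{l_2}_{-m}\}=\sum_l\Lambda_l\,c^l_m\,Y^l_0$, and orthogonality gives
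\begin{equation}\label{eq:invert}
\Lambda_{l_3}Y^{l_3}_0=\sum_{m=-n}^{n}c^{l_3}_m\,\{Y^{l_1}_m,Y^{l_2}_{-m}\}.
\end{equation}
Let $l_3\in O$ and evaluate at $z=1$. By~\eqref{eq:key} and its complex conjugate, only the terms $m=\pm1$ survive. Since $q_1'(1)=-\frac12 l_1(l_1+1)l_2(l_2+1)$, their brackets are
\[
\{Y^{l_1}_{\pm1},Y^{l_2}_{\mp1}\}\big|_{z=1}=\pm\frac{i}{8\pi}\sqrt{d_{l_1}d_{l_2}} .
\]
Using $c^{l_3}_{-1}=-c^{l_3}_1$ in~\eqref{eq:invert}, we obtain
\begin{equation}
\Lambda_{l_3}=i\,\sqrt{\frac{d_{l_1}d_{l_2}}{4\pi(2l_3+1)}}\;c^{l_3}_1 .
\end{equation}

Finally, $\Cc^{l_3}$ and $\Cc^{l_3}_{\mathrm{CS}}$ are normalized generators of the same line, so $\Cc^{l_3}=\omega\,\Cc^{l_3}_{\mathrm{CS}}$ with $|\omega|=1$. Then $\tilde V^{l_3}_{l_1,l_2}=\Lambda_{l_3}/\omega$. This number is real and non-zero, so $\varepsilon:=i/\omega$ is a sign, which proves~\eqref{eq:value}. The convention of~\cite{hwt} is $\omega=i^{\,l_1+l_2-l_3}$, and gives $\varepsilon=(-1)^{(l_1+l_2-l_3-1)/2}$.

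\end{document}
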